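# A comparison approach to saturable, cooperative calcium sensing: bounds on vesicle fusion and its apparent cooperativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesicle fusion is triggered by a few calcium ions that compete for the sites of a cooperative sensor, unbind and return. Fusion is nevertheless usually computed from mass-action kinetics, and its power-law dependence on calcium is used to count binding sites. We give conditions under which both practices are justified. The model has a spherical sensor, linear buffers and Poisson calcium entry. The sensor starts empty and has $n$ sites, arbitrary occupancy-dependent binding and unbinding rates, and a fusion rate that does not decrease with occupancy. For every single-peaked calcium transient, we prove that the exact many-ion fusion probability lies between a mass-action value and $\kappa^{-n}$ times that value. The constant $\kappa$ is determined by the first-passage statistics of one ion. It is independent of the influx amplitude and of the unbinding and fusion rates. For a standard five-site sensor in an unbounded terminal, $\kappa^{-5}<1.6$ at all times and for any buffers. We also prove that the apparent cooperativity of mass-action kinetics is at most $n$ for single-peaked transients. Among smooth positive transients with finitely many critical points, no others obey this bound for all sensors and times. With two peaks, four sites can produce an arbitrarily large exponent.

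## Introduction

Chemical synapses turn a brief opening of voltage-gated calcium channels (VGCCs) into the fusion of a synaptic vesicle (SV). The entering $Ca^{2+}$ ions diffuse over tens of nanometers, exchange with buffers, and bind reversibly to a sensor with a few interacting sites [1]. Quantitative studies of this process rely on two practices. The first is to compute the mean concentration at the sensor and insert it into a mass-action scheme, such as the five-site or allosteric model [2–4]. The second, going back to Dodge and Rahamimoff [5], is to read the log–log slope of release against calcium as a lower bound on the number of sites.

The first practice ignores correlations: an ion that leaves the sensor, or is refused by it, remains nearby and may return. Stochastic and deterministic release models have been compared by simulation [6,7], and Matveev found close agreement even for a few tens of ions [7]. Analytical results are more limited, and many-particle theories of reversible binding generally use closure approximations [8]. For independent ions, the first time at which $n$ are simultaneously bound defines the problem of impatient particles [9]. Lawley and Madrid gave a birth–death approximation that also bounds this time [10]. Grebenkov and Kumar solved the case in which all particles must bind [11] and approximated the general case [12]. A recent exact many-particle theory concerns irreversible reactions on an exposure-dependent surface [13]. Reva, DiGregorio and Grebenkov [1] solved the one-ion problem with buffers and unbinding. They left open the saturation of the sensor, cooperativity, and the time at which $n$ ions are first bound.

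The second practice rests on steady-state theory. At equilibrium, the Hill coefficient is at most the number of sites. Owen and Horowitz extended this limit to nonequilibrium steady states, where their bound is again $n$ for sequential binding [14]. Evoked release, however, is a first-passage event under a time-dependent input. General response inequalities exist for transient dynamics [15], but we know of none that gives the site-counting bound for such inputs.

Here we treat both questions in the geometry of Ref. [1], with linear buffers and Poisson entry. We bound the fusion probability of a saturable, cooperative sensor from both sides by solutions of $n+1$ linear differential equations. The bounds control the relative error, so they remain informative when fusion is rare. Their ratio is controlled by $n$, by one-ion return probabilities, and by the depth of the valleys of the calcium transient. The same inequality limits the apparent cooperativity, and we show that the condition on valleys is necessary.

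## Results

### Model of a saturable, cooperative sensor

The sensor is a sphere of radius $\rho$ at the center of a reflecting terminal of radius $R\le\infty$ (see Methods). It is initially empty. With $j$ ions bound, its forward rate constant is $a_jk_{\rm on}$, its total unbinding rate is $b_j$, and it triggers fusion at rate $\gamma_j$. We assume only

$$
0\le a_j\le1,\qquad b_j\ge0,\qquad a_n=b_0=0,\qquad 0\le\gamma_0\le\dots\le\gamma_n. \tag{1}
$$

These conditions include the five-site and allosteric models [2–4].

An *attempt* is an event at which a free ion would bind to a sensor with rate constant $k_{\rm on}$. In state $j$, it is accepted with probability $a_j$. An ion is *released* when it unbinds or when its attempt is refused. Diffusion and buffering enter only through two functions, both obtained from the one-ion solution of Ref. [1]:

- $f(t)$, the rate at which ions make their first attempt;
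- $\psi(t)$, the probability density of the time from a release to that ion's next attempt.

The *calcium transient* $c$ is the solution of

$$
c=f+\psi*c,\qquad (\psi*c)(t)=\int_0^t\psi(t-s)c(s)\,ds. \tag{2}
$$

It is the mean attempt rate if every attempt is refused. Equivalently, $c=k_{\rm on}[Ca^{2+}]$, where $[Ca^{2+}]$ is the free concentration averaged over the surface of an inert sensor.

Fix a time $T$, and let $F[c]$ be the exact probability of fusion by that time. Its mass-action counterpart is

$$
M[c]=\sum_{j=0}^n\gamma_j\int_0^Tp_j\,dt,
$$

where

$$
\dot p_j=J_{j-1}-J_j-\gamma_jp_j,\qquad J_j=a_jc\,p_j-b_{j+1}p_{j+1}, \tag{3}
$$

with $J_{-1}=J_n=0$ and $p_j(0)=\delta_{j0}$.

### Fusion probability for many interacting ions

Define

$$
\theta=\int_0^T\psi(t)\,dt,\qquad
\kappa=\min\Big\{1-\theta,\ \inf_{t\le T,\ c(t)>0}\frac{f(t)}{c(t)}\Big\}. \tag{4}
$$

Thus $\theta$ is the probability that a released ion tries again within time $T$, and $f/c$ is the fraction of attempts on an inert sensor that are first attempts.

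The *valley depth* $K$ is the smallest number $K\ge1$ such that

$$
\min\{c(t_1),c(t_3)\}\le Kc(t_2)\qquad(0\le t_1\le t_2\le t_3\le T). \tag{5}
$$

We have $K=1$ exactly when $c$ is *single-peaked*, that is, nondecreasing up to some $t^*\in[0,T]$ and nondecreasing afterwards. None of $\theta,\kappa,K$ depends on the influx amplitude or on $a_j,b_j,\gamma_j$.

**Theorem 1.** *Consider the model (i)–(iv) of the Methods, with any sensor satisfying (1) and any transient with $K<\infty$. Then*

$$
M[f]\ \le\ F[c]\ \le\ x^{-n}M[xKc]\qquad\text{for all }0<x\le1-\theta. \tag{6}
$$

*In particular, if $\kappa>0$,*

$$
\boxed{\,M[\kappa c]\ \le\ F[c]\ \le\ (K/\kappa)^n\,M[\kappa c].\,} \tag{7}
$$

*If $c$ is single-peaked, then also*

$$
\kappa^nM[c]\ \le\ F[c]\ \le\ (1-\theta)^{-n}M[c]. \tag{8}
$$

Since $T$ is arbitrary, these are bounds on the distribution of the fusion time. They require no restriction on occupancy. The error does not accumulate with the number of binding and unbinding events: there is one factor per site.

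Taking $b_n=0$, $\gamma_j=0$ for $j<n$, and $\gamma_n\to\infty$ gives the same bounds for the first time at which $n$ ions are bound. With $a_j=1$ and $b_j=jk_{\rm off}$ for $j<n$, this is the time $\mathbb T_n$ of Ref. [1], for a Poisson number of ions.

### Size of the bounds for a presynaptic sensor

Let $\mu=k_{\rm on}/(4\pi\rho D_0N_A)$, where $D_0$ is the free diffusion coefficient and $N_A$ is Avogadro's number. Suppose that $R=\infty$ and that all ions enter through VGCCs at distances at least $r>\rho$ from the center. In Section II of the Supplementary Information (SI), we prove that

$$
\theta\le\frac{\mu}{1+\mu},\qquad
\kappa\ge\frac1{1+\mu}\Big(1-\frac{\mu}{1+\mu}\,\frac{\rho}{r}\Big) \tag{9}
$$

for every $T$, every influx and any linear buffers.

The parameters of Ref. [1] are $\rho=5$ nm, $r=20$ nm, $D_0=0.22\ \mu{\rm m}^2{\rm ms}^{-1}$ and $k_{\rm on}=635\ {\rm mM}^{-1}{\rm ms}^{-1}$. They give $\mu\simeq0.076$ and $\kappa>0.912$. For five sites and a single-peaked transient, the two sides of (7) therefore differ by a factor below $1.6$. Their geometric mean is within a factor $1.26$ of the exact probability, however small that probability is. For finite $R$, the constants are computed from (4) and deteriorate at long times.

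The valley depth can be read from the deterministic transient. It equals one for any nondecreasing influx. In an unbounded, unbuffered terminal, it also equals one for a single opening of one VGCC or a Gaussian current through it (SI, Section II).

### Apparent cooperativity and the number of binding sites

When the amplitude is multiplied by $\Lambda>1$, the apparent cooperativity is

$$
H=\frac{\ln\big(F[\Lambda c]/F[c]\big)}{\ln\Lambda}.
$$

**Corollary.** *Under the assumptions of Theorem 1, with $\kappa>0$ and $\Lambda\ge1$,*

$$
M[\Lambda c]\le(K\Lambda)^nM[c],\qquad
F[\Lambda c]\le(K\Lambda/\kappa)^nF[c]. \tag{10}
$$

For a single-peaked transient, the mass-action exponent is thus at most $n$, whatever the cooperativity and the speed of the transient. This value is optimal: if only the full sensor triggers fusion, $M[\Lambda c]$ is of order $\Lambda^n$ as $\Lambda\to0$.

For the many-ion system with $K=1$ and $\kappa\ge0.912$, we obtain $H\le1.14\,n$ over any range $\Lambda\ge2$. Under these conditions, a fourth-power law requires at least four sites.

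For concentration steps and sustained currents, the factor $\kappa$ can be removed (SI, Section III).

**Theorem 2.** *In the same model, suppose that the entry rates are nondecreasing in time. A uniform initial concentration, equilibrated with the buffers and scaled together with the influx, may also be present. Then $F[\Lambda c]\le\Lambda^nF[c]$ for all $\Lambda\ge1$ and any $k_{\rm on}$.*

### Transients with more than one peak

The restriction on the shape of the transient is necessary, even for mass-action kinetics (SI, Section IV).

**Theorem 3.**

*(a) Let $c\in C^1[0,T_0]$ be positive on $(0,T_0]$ and have finitely many critical points. The inequality $M[\Lambda c]\le\Lambda^nM[c]$ holds for all $n$, all sensors (1), all $T\le T_0$ and all $\Lambda\ge1$ if and only if $c$ is single-peaked.*

*(b) The ratio $M[2c]/M[c]$ is unbounded over four-site sensors, times $T$, and continuous transients with two peaks.*

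In the example for (b), the first peak loads the sensor. Residual calcium then delays its emptying, and the second peak detects whether it is still loaded. The probability of staying loaded depends exponentially on the calcium-dependent emptying rate.

## Discussion and Conclusion

Theorem 1 determines the fusion probability of a saturable, cooperative sensor from one-ion quantities, up to an explicit factor. For single-peaked transients, mass action is accurate whenever repeated attempts by the same ion are unlikely. A large number of ions is not required, which is consistent with the simulations of Ref. [7]. Calcium-independent stochastic gating can be included by applying the bounds to each gating history, with its own $K$ and $\kappa$, and averaging.

Site counting depends on the stimulus as well as on the sensor. For any two instants of a single-peaked transient, either the later one has had more calcium throughout its past, or the earlier one will have more throughout its future. This alternative takes the place of the steady-state assumption. It fails when there is a valley, so exponents measured with paired pulses are not automatically limited by the number of sites. Our counterexamples use prescribed transients and widely separated rates, and we do not claim that they are physiological.

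The results have several limits. They are bounds rather than an exact distribution, and (7) is wide for a diffusion-limited sensor or a deep valley. Buffer saturation, nonspherical geometry and a fixed number of entering ions are not covered. We have also not determined whether $\kappa$ can be removed from (10) for every single-peaked transient.

## Methods

### Theoretical model

(i) **Geometry.** Ions move in the shell $\rho<|\boldsymbol x|<R$, with a reflecting outer boundary if $R<\infty$. The hemispherical terminal reduces to this shell by reflection [1].

(ii) **Ions and buffers.** Away from the sensor, ions are independent. An ion switches from the free state $0$ to buffer $i$ at rate $k_{0i}>0$, and back at rate $k_{i0}>0$. There are finitely many buffers. The diffusion coefficients are $D_0>0$ and $D_i\ge0$. Buffered ions cannot bind to the sensor.

(iii) **Influx.** Free ions enter at finitely many points outside the sensor, as independent Poisson processes with bounded deterministic rates. A uniform, equilibrated Poisson population may be present initially.

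(iv) **Sensor.** The occupancy $\sigma_t$ starts at zero, and the rates obey (1). A free ion binds at rate $a_{\sigma}\mu/\rho$ per unit of its boundary local time. This is the Robin condition with rate constant $a_\sigma k_{\rm on}$. Unbinding places a free ion on the surface.

Generate attempts at rate $\mu/\rho$ per unit local time and accept them with probability $a_\sigma$. By thinning, this reproduces (iv). An ion does not interact with the others before its first attempt, so first attempts form a Poisson process. Its intensity $f$ is continuous, each VGCC contributing the convolution of its entry rate with a first-binding density.

By spherical symmetry and the strong Markov property, the delays from releases to subsequent attempts are independent, with a common and possibly defective density $\psi$. The description by $f$ and $\psi$ is therefore exact.

This description makes sense for any continuous $f\ge0$. We call a continuous function $c\ge0$ *admissible* if $c\ge\psi*c$, and define $F[c]$ using $f=c-\psi*c$. We also allow $\psi\equiv0$, in which case $F=M$, $\theta=0$ and $\kappa=1$.

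Write $S(t)=1-\int_0^t\psi$. The only further property of diffusion that we need is proved in Section I of the SI.

**Lemma 1.** *In the model (i)–(iv), $\psi$ and $S$ are positive, nonincreasing and log-convex on $(0,\infty)$. In particular, $\theta<1$ and the hazard $h=\psi/S$ is nonincreasing.*

### An order-preserving coupling

The *age* of a released ion is the time since its last release. An ion of age $z$ attempts at rate $h(z)$. Couplings based on decreasing hazards are classical for renewal processes [16] and retrial queues [17]. We need a version that allows arbitrary cooperativity.

Encode a configuration by a nondecreasing list $z_1,z_2,\dots$. It consists of $\sigma$ entries equal to $-1$, then the ages, then entries $+\infty$. A primed configuration *dominates* an unprimed one if $z'_k\le z_k$ for all $k$. Equivalently, $\sigma'\ge\sigma$ and $N'(z)\ge N(z)$ for all $z\ge0$, where $N(z)$ counts the entries not exceeding $z$.

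**Lemma 2.** *Consider two systems with the same sensor. Suppose that the primed one dominates initially and receives every first attempt that the other receives. They can be coupled so that domination persists until the primed system fuses, and it fuses no later than the other. This remains true if the unprimed system discards released ions.*

*Proof.* Aging preserves domination. So do an attempt in the primed system alone and the removal of an unprimed released ion. The remaining events are coupled as follows.

*Common first attempt.* Both $N(z)$ and $N'(z)$ increase by one for all $z\ge0$. If $\sigma=\sigma'$, use the same acceptance decision. If $\sigma<\sigma'$, any decisions leave $\sigma\le\sigma'$.

*Attempt by the unprimed ion of rank $k$.* If $z'_k\ge0$, then $h(z'_k)\ge h(z_k)$. Let both ions attempt together at rate $h(z_k)$, and let the primed ion attempt alone at the remaining rate. A joint attempt deletes the $k$th entries, which preserves domination, and then acts as a common first attempt. If $z'_k=-1$, let the unprimed ion attempt alone. Only the first $k$ unprimed entries change, and the first $k$ primed entries all equal $-1$.

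*Unbinding.* This leaves $N(z)$ unchanged for $z\ge0$. Make it simultaneous when $\sigma=\sigma'$ and independent otherwise.

*Fusion.* Since $\gamma_{\sigma'}\ge\gamma_\sigma$, the primed system can be made to fuse whenever the other does.

The coupling is constructed event by event. It does not explode, because each marginal has finitely many events before $T$. ∎

Let $V(j,\eta)$ be the fusion probability from occupancy $j$ and ages $\eta$, for a given starting time and a given law of future first attempts. Lemma 2 shows that a bound ion is worth at least as much as a newly released one:

$$
V(j+1,\eta)\ge V(j,\eta\cup\{0\}). \tag{11}
$$

Discarding all released ions gives $F[c]\ge M[f]$, which is the lower bound in (6) and is similar in spirit to the bound of Ref. [10]. The case $\psi\equiv0$ shows that $M$ is monotone in its input.

### Monotonicity with respect to the transient

A larger transient need not have a larger first-attempt rate, so the next statement requires a separate argument.

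**Lemma 3.** *Let $c_1\ge c_0$ be admissible on $[0,L]$. Start from any occupancy, with no released ions, and allow one additional first attempt at an independent random time whose law is the same in both systems. The probability of fusion by time $L$ is at least as large for $c_1$ as for $c_0$.*

*Proof.* Put $f_i=c_i-\psi*c_i$, and let $\mathcal F(y)$ be the fusion probability for the intensity $(1-y)f_0+yf_1$. Let $D(u)$ be the change in $\mathcal F(y)$ caused by adding a first attempt at time $u$. The differentiation formula for bounded functions of a Poisson process [18] states that $\mathcal F'(y)=\int_0^L(f_1-f_0)D\,du$. Hence

$$
\mathcal F'(y)=\int_0^L(c_1-c_0)(u)\Big[D(u)-\int_0^{L-u}\psi(\xi)D(u+\xi)\,d\xi\Big]du.
$$

The inner integral is the change caused by adding an ion of age zero at time $u$. Conditioning on the configuration $(\sigma,\eta)$ at that time, the bracket equals

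$$
\mathbb E\Big[\mathbf 1_{\{\text{no fusion before }u\}}\,a_\sigma\big(V(\sigma+1,\eta)-V(\sigma,\eta\cup\{0\})\big)\Big].
$$

This is nonnegative by (11). ∎

### An exact backward equation

Fix an admissible $c$. For $0\le s\le u\le T$, put

$$
f_s(u)=f(u)+\int_0^s\psi(u-v)c(v)\,dv=c(u)-\int_s^u\psi(u-v)c(v)\,dv.
$$

Then $f_s\ge0$ and $f_s(s)=c(s)$. A system started at time $s$ with first-attempt rate $f_s$ has transient $c$ on $[s,T]$.

Let $U_j(s)$ be the probability that this system fuses by time $T$, starting with $j$ bound ions and no released ions. Thus $U_0(0)=F[c]$ and $U_j(T)=0$. Let $U_j^+(s)$ be the same probability with one additional ion released at $s$. Conditioning on whether its delay is at most $T$ gives

$$
U_j^+=(1-\theta)U_j+\theta W_j. \tag{12}
$$

Here $W_j(s)$ is the fusion probability with an additional first attempt at $s+\xi$, where $\xi$ has density $\psi/\theta$ on $[0,T]$. If $\theta=0$, set $W_j=U_j$. By (11),

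$$
e_j:=U_{j+1}-U_j^+\ge0\qquad(0\le j<n). \tag{13}
$$

We set $e_{-1}=e_n=0$.

**Lemma 4.** *The functions $U_j$ and $W_j$ are continuous, and*

$$
-\dot U_j=a_jc\,e_j-b_je_{j-1}+\gamma_j(1-U_j). \tag{14}
$$

*Proof.* Changing a Poisson intensity changes any probability by at most the $L^1$ norm of the difference. Changing the duration by $\varepsilon$ changes the fusion probability by at most $\gamma_n\varepsilon$. Continuity follows after shifting the starting time to zero.

Let $\bar U$ be the fusion probability from occupancy $j$ at time $s+\varepsilon$, with no released ions and with intensity $f_s$. Two or more events occur in $[s,s+\varepsilon]$ with probability $o(\varepsilon)$. Also, the remaining delay of an ion of age at most $\varepsilon$ converges in total variation to that of a newly released ion. Conditioning on the first event therefore gives

$$
U_j(s)=\bar U+\varepsilon\Big[c\big(a_jU_{j+1}+(1-a_j)U_j^+-U_j\big)+b_j(U_{j-1}^+-U_j)+\gamma_j(1-U_j)\Big]+o(\varepsilon).
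$$

On $[s+\varepsilon,T]$, we have $f_{s+\varepsilon}-f_s=\varepsilon c(s)\psi(\cdot-s)+o(\varepsilon)$ in $L^1$. Consequently,

$$
U_j(s+\varepsilon)=\bar U+\varepsilon c\,(U_j^+-U_j)+o(\varepsilon).
$$

Subtraction gives (14) for the right derivative. That derivative is continuous, so $U_j$ is $C^1$. ∎

### Single-peaked transients

Assume now that $c$ is single-peaked, and let $0<x\le1-\theta$. Let $p_j,J_j$ solve (3) **with input $xc$**. Define

$$
\Gamma_j=\sum_{k\le j}\gamma_k\int_0^Tp_k\,dt,\qquad
A_j[Y]=\int_0^TJ_jY\,dt+\Gamma_j.
$$

Equations (14) are not closed, because they contain $W_j$. The following sign property makes a closure unnecessary.

**Lemma 5.** *For $j<n$, $A_j[U_j]\ge0$ and $A_j[W_j]\ge0$.*

*Proof.* Let $Y$ be $U_j$ or $W_j$, and put $Z=1-\sum_{k\le j}p_k$. This is the probability that the mass-action sensor has fused or is above level $j$. We first show that

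$$
t_1<t_2\quad\Longrightarrow\quad Z(t_1)\le Z(t_2)\ \text{ or }\ Y(t_1)\ge Y(t_2). \tag{15}
$$

Put $\tau=t_2-t_1$. The difference $c(t+\tau)-c(t)$ is nonnegative for $t\le t^*-\tau$, nonincreasing for $t^*-\tau\le t\le t^*$, and nonpositive for $t\ge t^*$. It therefore never passes from a negative value to a positive one, and one of two cases occurs.

- If $c(t+\tau)\ge c(t)$ on $[0,t_1]$, compare the mass-action sensor on $[\tau,t_2]$ with the initially empty sensor on $[0,t_1]$. Lemma 2 with $\psi\equiv0$ gives $Z(t_2)\ge Z(t_1)$.
- If $c(t+\tau)\le c(t)$ on $[t_1,T-\tau]$, apply Lemma 3 to the systems started at $t_1$ and $t_2$, over the duration $T-t_2$. The first system also has extra time available, so $Y(t_1)\ge Y(t_2)$.

This proves (15).

Now fix $y\ge0$ and consider a component of the relatively open set $\{Y>y\}$, with endpoints $s_1<s_2$. If $s_1=0$, then $Z(s_2)\ge0=Z(s_1)$. Otherwise $Y(s_1)\le y<Y(t)$ for all $t\in(s_1,s_2)$, so (15) and continuity again give $Z(s_2)\ge Z(s_1)$. Summing over components and integrating over $y$,

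$$
\int_0^TY\dot Z\,dt=\int_0^1dy\int_{\{Y>y\}}\dot Z\,dt\ge0.
$$

Finally, $\dot Z=J_j+\sum_{k\le j}\gamma_kp_k$ and $Y\le1$. Hence $A_j[Y]\ge\int_0^TY\dot Z\,dt\ge0$. ∎

Positivity of such loop integrals is related to counterclockwise input–output dynamics in control theory [19]. Here the loop is formed by a forward and a backward probability.

We can now pass from the many-ion system to mass action, one site at a time. Equations (3) and (14) give

$$
\frac{d}{dt}(p_jU_j)=J_{j-1}U_j+b_jp_je_{j-1}-J_jU_j-a_jc\,p_je_j-\gamma_jp_j. \tag{16}
$$

For $j\ge1$, the relation $U_j=U_{j-1}^++e_{j-1}$ gives

$$
J_{j-1}U_j+b_jp_je_{j-1}=J_{j-1}U_{j-1}^++x\,a_{j-1}c\,p_{j-1}e_{j-1}.
$$

Set

$$
E_j=\int_0^Ta_jc\,p_je_j\,dt\ge0,\qquad \Phi_j=A_j[U_j]+E_j.
$$

Integrating (16) for $j=0$ gives $\Phi_0=F[c]$. For the higher indices, the boundary terms vanish. Using (12), we obtain

$$
\Phi_{j+1}=(1-\theta)A_j[U_j]+\theta A_j[W_j]+xE_j\qquad(0\le j<n). \tag{17}
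$$

Lemma 5 and $x\le1-\theta$ imply $\Phi_{j+1}\ge x\Phi_j$. Since $J_n=0$ and $E_n=0$, we have $\Phi_n=\Gamma_n=M[xc]$. Therefore

$$
F[c]\le x^{-n}M[xc] \tag{18}
$$

for every admissible single-peaked $c$.

### Transients of arbitrary shape

**Lemma 6.** *If $c$ is admissible with valley depth $K<\infty$, there is an admissible single-peaked $\hat c$ with $c\le\hat c\le Kc$.*

*Proof.* The function

$$
g(t)=\min\Big\{\max_{s\le t}c(s),\ \max_{s\ge t}c(s)\Big\}
$$

is continuous and single-peaked, with a peak at some $t^*$, and $c\le g\le Kc$. If $\psi\equiv0$, take $\hat c=g$.

Otherwise, iterate the map $u\mapsto\max(g,\psi*u)$, starting from $g$. This map is monotone, and it is a contraction in the uniform norm because $\theta<1$. Its fixed point $\hat c$ is the least admissible majorant of $g$. In particular, $\hat c\le Kc$. On $[0,t^*]$ we have $\psi*g\le g$, so $\hat c=g$ there.

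Suppose that $\hat c$ is not nonincreasing after $t^*$. Then there are $t^*\le t_1<t_2$ such that $L=\hat c(t_1)$ is the minimum of $\hat c$ on $[t^*,t_2]$ and $\hat c(t_2)>L$. The function $\bar c(t)=\hat c(\min(t,t_1))$ majorizes $g$. We show that it is admissible, which contradicts minimality.

Extend $\hat c$ by zero to negative times. For $t\ge t_1$,

$$
Q(t):=L-(\psi*\bar c)(t)=LS(\infty)+\int_{-\infty}^{t_1}\psi(t-v)\big(L-\hat c(v)\big)\,dv,
$$

and $Q(t_1)\ge0$. There is $v_0\in[0,t^*]$ such that $L-\hat c$ is nonnegative before $v_0$ and nonpositive on $(v_0,t_1)$. By Lemma 1, the ratio $\psi(t-v)/\psi(t_1-v)$ is at most one and is nonincreasing in $v$. If $r_0\in[0,1]$ is its left limit at $v_0$, these signs give $Q(t)\ge r_0Q(t_1)\ge0$. ∎

*Proof of Theorem 1 and the Corollary.* The lower bound in (6) was obtained after Lemma 2. Lemmas 3 and 6, together with (18), give

$$
F[c]\le F[\hat c]\le x^{-n}M[x\hat c]\le x^{-n}M[xKc].
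$$

Taking $x=\kappa/K$ and using $f\ge\kappa c$ proves (7).

Next apply (6) to $\Lambda c$ with $x=\kappa/(K\Lambda)$. This gives

$$
F[\Lambda c]\le(K\Lambda/\kappa)^nM[\kappa c]\le(K\Lambda/\kappa)^nF[c].
$$

The case $\psi\equiv0$ gives the first inequality of (10).

For $K=1$, that inequality implies $M[\kappa c]\ge\kappa^nM[c]$, which proves the lower bound in (8). The upper bound follows from (6) with $x=1-\theta$ and the monotonicity of $M$. ∎

# Supplementary Information

## I. The rebinding-time density

We prove Lemma 1. For $p>0$, let $u_i(\boldsymbol x)$ be the Laplace transform of the first-attempt density, starting from $\boldsymbol x$ in state $i$. The backward equations [1] are

$$
(p-D_i\Delta)u_i=\sum_lk_{il}(u_l-u_i).
$$

On the sensor surface $\Sigma$, we have $D_0\partial_nu_0=q(1-u_0)$ with $q=\mu D_0/\rho$. All other boundary fluxes vanish.

Put $w_0=1$ and $w_i=k_{0i}/k_{i0}$, and use the inner product $\langle u,v\rangle=\sum_iw_i\int u_iv_i$. The weak form of the equations is

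$$
\mathcal E(u,v)+p\langle u,v\rangle=q\int_\Sigma v_0,
$$

where

$$
\mathcal E(u,v)=\sum_iw_iD_i\int\nabla u_i\cdot\nabla v_i+\sum_{i\ge1}k_{0i}\int(u_i-u_0)(v_i-v_0)+q\int_\Sigma u_0v_0.
$$

This form is symmetric, nonnegative and closed, with domain $H^1$ for mobile components and $L^2$ for immobile ones. Let $\mathcal A\ge0$ be its self-adjoint operator.

By the trace and Riesz theorems, there is $\chi$ such that $\int_\Sigma v_0=\langle\chi,(1+\mathcal A)^{1/2}v\rangle$ on the form domain. Since $u_0$ equals $\tilde\psi(p)$ on $\Sigma$, the spectral theorem gives

$$
\tilde\psi(p)=\frac q{|\Sigma|}\big\langle\chi,(1+\mathcal A)(p+\mathcal A)^{-1}\chi\big\rangle=\int_{[0,\infty)}\frac{m(dk)}{p+k}
$$

for a nonzero positive measure $m$. It has no atom at zero, because $\tilde\psi\le1$. Hence

$$
\psi(t)=\int e^{-kt}\,m(dk),\qquad S(t)=S(\infty)+\int e^{-kt}\,\frac{m(dk)}k.
$$

Both functions are positive and nonincreasing. They are log-convex by Hölder's inequality. ∎

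## II. The unbounded terminal

Let $\ell_\tau$ be the boundary local time of a reflected Brownian motion of unit diffusivity outside the sensor, started at radius $r=\rho+d$. For $\nu\ge0$, define

$$
G_\nu(\tau)\,d\tau=\mathbb E\big[e^{-\nu\ell_\tau/\rho}\,d\ell_\tau\big].
$$

Its Laplace transform is the decaying solution of $\Delta v=pv$ with $v'(\rho)-\nu v(\rho)/\rho=-1$:

$$
\tilde G_\nu(p)=\frac\rho r\,\frac{e^{-d\sqrt p}}{\sqrt p+(1+\nu)/\rho}.
$$

Inversion gives

$$
G_\nu(\tau)=\frac\rho r\int_0^\infty e^{-(1+\nu)l/\rho}\,\phi(\tau,d+l)\,dl,\qquad
\phi(\tau,y)=\frac{y\,e^{-y^2/4\tau}}{\sqrt{4\pi\tau^3}}. \tag{S1}
$$

The functions $e^{-\mu l/\rho}$ and $e^{-(d+l)^2/4\tau}$ both decrease with $l$. Chebyshev's integral inequality, with weight $(d+l)e^{-l/\rho}$, therefore yields

$$
\frac{G_\mu(\tau)}{G_0(\tau)}
\ge\frac{\int_0^\infty(d+l)e^{-(1+\mu)l/\rho}\,dl}{\int_0^\infty(d+l)e^{-l/\rho}\,dl}
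=\frac1{1+\mu}\Big(1-\frac\mu{1+\mu}\,\frac\rho r\Big). \tag{S2}
$$

To include buffers, condition on the ion's buffer history $i(t)$. Its position is then the same reflected motion at the time $\tau(t)=\int_0^tD_{i(s)}\,ds$. Attempts occur only while the ion is free, at mean rate $(\mu D_0/\rho)G_0(\tau(t))$.

Only local time accumulated in the free state can have caused an earlier attempt. At the same instants, the first-attempt density is thus at least $(\mu D_0/\rho)G_\mu(\tau(t))$. Averaging over buffer histories, entry times and channels shows that (S2) bounds $f/c$ from below. Starting at $r=\rho$, the same comparison gives $\theta\le(\mu/\rho)\tilde G_\mu(0)=\mu/(1+\mu)$. This proves (9).

For the shape of the unbuffered transient, use $\partial_\tau\phi=\partial_y^2\phi$ in (S1) and integrate by parts:

$$
\frac r\rho\,\frac{G_0'(\tau)}{\phi(\tau,d)}
=\frac d{2\tau}-\frac1d-\frac1\rho+\frac1{\rho^2}\int_0^\infty\Big(1+\frac ld\Big)e^{-l/\rho-l(l+2d)/4\tau}\,dl.
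$$

The right side is convex in $1/\tau$ and vanishes at $1/\tau=0$. It therefore changes sign at most once, and $G_0$ is single-peaked. The convolution of a unimodal density with a log-concave density is unimodal [20]. Hence $K=1$ for a rectangular or Gaussian entry rate.

## III. Nondecreasing influx

We prove Theorem 2 by comparing a history with its time reversal, in the manner of Ref. [21].

An equilibrated initial population has a constant attempt rate $c_0$, so by (2) it contributes $c_0S$ to $f$. Thus $f=c_0S+f_1$, where $f_1$ is nondecreasing, and $c$ is nondecreasing. By continuity, we may assume that $c_0>0$ and that $a_k,b_{k+1}>0$ for $k<n$.

Run the sensor without fusion and put

$$
P_j(t)=\mathbb E\Big[\mathbf 1_{\{\sigma_t=j\}}\,e^{-\int_0^t\gamma_{\sigma_u}du}\Big].
$$

Then $F[c]=\sum_j\gamma_j\int_0^TP_j\,dt$.

A history on $[0,t]$ lists the attempts and unbindings, and links each release to that ion's next attempt, if there is one. Its probability density is $\exp[-\int_0^t(f+b_\sigma)\,du]$ times the following factors:

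- $f(u)$ for a first attempt at $u$;
- $\psi(u-v)$ for a link from $v$ to $u$;
- $S(t-v)$ for a release at $v$ with no further attempt;
- $a_\sigma$, $1-a_\sigma$ or $b_\sigma$ for an acceptance, a refusal or an unbinding.

Define a second process that runs from time $t$ down to $0$, with the same sensor rates and initial occupancy $j$. Its first attempts have intensity $c(v)S(t-v)$, whose integral equals $\int_0^tf$ by (2). An ion released at $u$ next attempts at $v<u$ with density $\psi(u-v)c(v)/c(u)$. It makes no further attempt with the remaining probability $f(u)/c(u)$.

Time reversal is a bijection between forward histories from occupancy $0$ to $j$ and backward histories from $j$ to $0$. It exchanges acceptances and unbindings. Comparing the factors, the ratio of the forward density to the backward density is

$$
\prod_{k<j}\frac{a_k}{b_{k+1}}\ \exp\Big(\int_0^t\ln c\,d\sigma\Big).
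$$

Integration by parts gives

$$
P_j(t)=c(t)^j\prod_{k<j}\frac{a_k}{b_{k+1}}\ 
\mathbb E^{\rm rev}\Big[\mathbf 1_{\{\sigma_0=0\}}\exp\Big(-\int_0^t\gamma_\sigma\,du-\int_0^t\sigma\,d\ln c\Big)\Big]. \tag{S3}
$$

The expression inside the expectation is a nonincreasing function of the occupancy path.

In the backward process, an ion released at $u$ has, at time $v<u$, the hazard

$$
\frac{c(v)\,\psi(u-v)}{f_1(u)+c_0S(u)+\int_0^v\psi(u-w)c(w)\,dw}.
$$

Write $S(u)=S(\infty)+\int_{-\infty}^0\psi(u-w)\,dw$. By Lemma 1, each term of the denominator, divided by $\psi(u-v)$, is nondecreasing in $u$. At each instant, the hazard is therefore nonincreasing in age. This is the only property of the hazard used in the proof of Lemma 2, so that lemma applies.

Replacing $c$ by $\Lambda c$ leaves these hazards and $d\ln c$ unchanged, and only adds first attempts. The expectation in (S3) cannot increase. Hence $P_j(t)$ grows by at most $\Lambda^j\le\Lambda^n$, which proves Theorem 2. ∎

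## IV. Transients with a valley

### Necessity of a single peak

We prove Theorem 3(a). Sufficiency follows from (10).

For necessity, take $\psi\equiv0$ and $\gamma_j=0$ for $j<n$. The identity (17) does not require a single peak, and it gives $M[c]-M[xc]=(1-x)\sum_{j<n}E_j$. At $x=1$, every $\Phi_j$ equals $M[c]$. Consequently,

$$
\frac{d}{d\Lambda}M[\Lambda c]\Big|_{\Lambda=1}=nM[c]-\sum_{j<n}\int_0^TJ_jU_j\,dt. \tag{S4}
$$

It suffices to make the sum negative.

Take $a_{n-1}=\varepsilon$ and $a_j=\varepsilon^2$ for $j<n-1$. Rescaling (3) and (14) shows that $p_k/(a_0\cdots a_{k-1})$ and $U_k/(a_k\cdots a_{n-1})$ converge uniformly as $\varepsilon\to0$. Their limits $w_k,z_k$ satisfy

$$
w_0=1,\qquad \dot w_k=cw_{k-1}-(b_k+\gamma_k)w_k,\qquad w_k(0)=0\quad(k\ge1),
$$

$$
-\dot z_n=\gamma_n-(b_n+\gamma_n)z_n,\qquad -\dot z_k=cz_{k+1}-b_kz_k\quad(k<n),
$$

with all $z_k(T)=0$. The $j$th term of the sum in (S4) is $O(a_j\prod_{k<n}a_k)$. Divided by $\varepsilon\prod_{k<n}a_k$, the sum therefore tends to

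$$
\mathcal I=\int_0^Tz_{n-1}\,(\dot w_n+\gamma_nw_n)\,dt.
$$

Let $n\ge3$, $b_{n-1}=b_n=B$ and $P=w_{n-2}$. Send $\gamma_n\to0$ and then $B\to\infty$. Convolution with $Be^{-Bt}$ is an approximate identity. Hence $B^2z_{n-1}/\gamma_n\to c$ boundedly on $[0,T)$. Since $P(0)=0$, we also have $B^2\dot w_n\to(c^2P)'$ in $L^1$. Thus $B^4\mathcal I/\gamma_n$ tends to

$$
\mathcal L[P]=c(T)^3P(T)-\int_0^Tc^2\dot c\,P\,dt. \tag{S5}
$$

We now choose the lower levels so that $P$ concentrates where $c$ is rising.

If $c$ is not single-peaked, let $t_v$ be its first interior local minimum. Let $t^*$ be its unique maximum point on $[0,t_v]$, and put $C(t)=\int_{t^*}^tc$. Choose $T>t_v$ so close to $t_v$ that $c(T)<c(t^*)$, that $\dot c>0$ on $(t_v,T]$, and that $\dot c\,C<c^2$ on $(t^*,T]$. Then $\ln C$ is strictly concave on $(t^*,T]$.

Fix $t_0\in(t_v,T)$ and put $\beta=c(t_0)/C(t_0)$. The function

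$$
\varphi(t)=\max\{C(t),0\}\,e^{-\beta(t-t^*)}
$$

has its unique maximum on $[0,T]$ at $t_0$. Therefore

$$
\frac{\mathcal L[\varphi^m]}{\int_0^T\varphi^m}\longrightarrow-c(t_0)^2\dot c(t_0)<0\qquad(m\to\infty).
$$

Fix an integer $m\ge1$ with $\mathcal L[\varphi^m]<0$.

Take $n=k+m+2$, with $b_1=\dots=b_{k-1}=B'$ and $b_k=\dots=b_{k+m}=m\beta$. As $B'\to\infty$,

$$
m!\,B'^{\,k-1}P(t)\longrightarrow\int_0^tc(s)^k\Big(\int_s^tc\Big)^me^{-m\beta(t-s)}\,ds
$$

uniformly. As $k\to\infty$, the normalized measure $c(s)^k\,ds$ concentrates at $t^*$, so the normalized right side tends uniformly to $\varphi^m$.

Choosing $k$, $B'$, $B$, $\gamma_n$ and $\varepsilon$, in that order, makes the sum in (S4) negative. Hence $M[\Lambda c]>\Lambda^nM[c]$ for $\Lambda$ slightly above one. ∎

### An unbounded exponent with four sites

We prove Theorem 3(b). Take

$$
a_0=\varepsilon,\quad a_1=a_2=a_3=1,\qquad b_1=b_2=1,\quad b_3=B,\quad b_4=0,
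$$

with $\gamma_4=1$ and all other fusion rates zero. Let $T=t_0+1$. Let $c$ equal $A/\eta$ on $[0,\eta]$, one on $(\eta,t_0)$, $\delta^{-3/4}$ on $[t_0,t_0+\delta]$, and zero afterwards.

Let $q^\Lambda(t)$ be the probability of state $2$ in the scheme restricted to $\{0,1,2\}$, with input $\Lambda c$. We take successive limits for $\Lambda=1,2$.

1. As $B\to\infty$, $Bp_3\to\Lambda c\,q^\Lambda$ boundedly almost everywhere. Hence
$$
B\,M[\Lambda c]\to\Lambda^2\int_0^Tc^2q^\Lambda\,\big(1-e^{-(T-t)}\big)\,dt.
$$
2. As $\delta\to0$, the second peak has area $\delta^{1/4}\to0$, while the integral of its square is $\delta^{-1/2}\to\infty$. The ratio $M[2c]/M[c]$ thus tends to $4q^{\Lambda=2}(t_0)/q^{\Lambda=1}(t_0)$.
3. As $\varepsilon\to0$, $q^\Lambda(t_0)/\varepsilon\to\Lambda\int_0^{t_0}c(s)\Pi^\Lambda(s)\,ds$. Here $\Pi^\Lambda(s)$ is the probability of passing from state $1$ at time $s$ to state $2$ at time $t_0$ without visiting state $0$.
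4. As $\eta\to0$, the last expression tends to $\Lambda A\,(e^{t_0Q_\Lambda})_{22}$ plus a term bounded uniformly in $A$, where
$$
Q_\Lambda=\begin{pmatrix}-1-\Lambda&\Lambda\\1&-1\end{pmatrix}.
$$
Indeed, a sensor that enters state $1$ with input area $y$ of the first peak remaining reaches state $2$ during that peak with limiting probability $1-e^{-y}$.

Letting $A\to\infty$, the ratio tends to

$$
8\,\frac{(e^{t_0Q_2})_{22}}{(e^{t_0Q_1})_{22}}.
$$

The leading eigenvalues of $Q_2$ and $Q_1$ are $-(2-\sqrt3)$ and $-(3-\sqrt5)/2$. The first is larger, and both have positive left and right eigenvectors. The ratio therefore diverges as $t_0\to\infty$.

Finally, $M$ is continuous in the $L^1$ norm of its input. The step function can thus be replaced by a continuous transient with two peaks. ∎
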